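\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Gib}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{DP-REPLAY}}

\title{The Price of Heterogeneity in Differentially Private\\ Online Federated Learning with Smooth Losses}
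\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of private Federated Learning (FL) show that data heterogeneity need not affect the privacy-utility trade-off. They assume that users are sampled at random and that only the final model has to be accurate. We ask what happens when users arrive in an arbitrary order and each must be served by the current model. Consider $M$ users with $R$ records each, smooth convex losses in dimension $d$, and a heterogeneity level $h\in[0,1]$. Let $p=\sqrt d/(\epsilon MR)$ be the usual offline cost of Differential Privacy (DP). We give an algorithm for a trusted server, \alg, with average regret $\tilde O(1/M+h/\sqrt M+p+h^{1/4}p^{3/4})$. We then prove that in high dimension no private algorithm does better, up to logarithmic factors, whenever $h\gtrsim\max(p,1/R)$. Heterogeneity therefore changes the exponent of the trade-off from $1$ to $3/4$. In particular, the minimax regret of private online convex optimization with smooth losses, against an oblivious adversary and in high dimension, is $\tilde\Theta(\sqrt T+T^{1/4}(\sqrt d/\epsilon)^{3/4})$. This improves both the known upper and lower bounds by polynomial factors.
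\end{abstract}

\section{INTRODUCTION}

A federated system has to cope with users whose data look very different, and it has to protect that data. \citet{noble} asked whether the first difficulty makes the second one worse. Their answer for convex losses was reassuring. With $M$ users holding $R$ records each, the privacy term in their bound for \texttt{DP-SCAFFOLD} is, up to logarithms and scaling,
\[
p:=\frac{\sqrt d}{\epsilon MR}.
\]
It does not involve heterogeneity, and it is the optimal rate for a centralized dataset of the same size. \citet{gao} reached a similar conclusion for the population risk with an untrusted server.

These guarantees concern one final model, trained on users drawn at random from a fixed population. A deployed system often has little control over the order in which users appear \citep{ftrl}, and it serves them while training goes on. The natural measure of utility is then the regret. If the data are i.i.d., the cost of privacy in the average regret is still $\tilde O(p)$ \citep{asi23}. If they are heterogeneous, the best bounds in high dimension are $\tilde O(p^{1/2})$ \citep{ftrl} and $\tilde O(d^{1/6}p^{2/3})$ \citep{asi24}, while the best lower bound is the offline one, $\Omega(p)$. Whether the online and offline rates differ at all is left open by \citet{asi24}.

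We determine the answer for smooth losses in high dimension. Let $h\in[0,1]$ measure how far apart the users' objectives are. We show that the cost of privacy is
\[
\tilde\Theta\big(h^{1/4}p^{3/4}\big)
\]
once $h$ exceeds a constant multiple of $\max(p,1/R)$, and that it is $\tilde O(p)$ when $h\le p$. The lower bound holds for all algorithms, with no restriction on computation, and already for quadratic losses.

Both bounds come from one tension. Each time the model absorbs new users, it must absorb fresh noise to protect them. This noise has to be kept out of the directions in which the loss is strongly curved. Those directions can only be learned from earlier users, who therefore lose some privacy at every update. Our algorithm, \alg, limits this loss with control variates in the style of \texttt{SCAFFOLD} \citep{scaffold}. Our lower bound shows that it cannot be limited further.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algo} sets up the problem and presents \alg. Section~\ref{sec:analysis} states its privacy and utility guarantees, and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendix.

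\section{RELATED WORK}\label{sec:related}

\textbf{Federated learning \& heterogeneity.}
\texttt{SCAFFOLD} \citep{scaffold} corrects local updates by the difference between a global and a local control variate. Its analysis measures heterogeneity by the dissimilarity of gradients and of Hessians, and we do the same. \citet{noble} made it private. For an untrusted server, \citet{lowy} found the optimal excess risk on homogeneous data, and \citet{gao} attained it on heterogeneous data. All these works evaluate a single final model.

\medskip\noindent\textbf{Online learning \& differential privacy.}
We use the standard notion of privacy.

\begin{definition}[Differential Privacy, \citealp{dworkroth}]
An algorithm $A$ is $(\epsilon,\delta)$-DP if $\PP[A(\mathcal D)\in S]\le e^\epsilon\,\PP[A(\mathcal D')\in S]+\delta$ for every event $S$ and all datasets $\mathcal D,\mathcal D'$ that differ by the replacement of one record.
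\end{definition}

Private online convex optimization over $T$ rounds goes back to \citet{jkt}. It is the case $M=T$, $R=1$, $h=1$ of our problem. Table~\ref{tab} summarizes the known rates. The bounds of \citet{agarwalsingh} and \citet{ftrl} rely on tree aggregation \citep{dnpr,css}. Those of \citet{akst} and \citet{asi24} rely on rarely resampling a Gibbs distribution. A recent preprint obtains average regret $\tilde O(d^2/\sqrt T+d^5/(\epsilon T))$, which is near-optimal in every fixed dimension \citep{fewexperts}. Our interest is the dependence on $d$. \citet{asi24} prove a lower bound for prediction from experts that applies to a family of algorithms which seldom change their output. \citet{jrss} separate continual from one-shot release for other statistical tasks.

\begin{table}[t]
\centering
\caption{Privacy term of the average regret for $R=1$ and $M=T$, up to logarithms, with $p=\sqrt d/(\epsilon T)$. The Lipschitz constant, diameter and smoothness are of order one.}\label{tab}
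\medskip
\begin{tabular}{lll}
\toprule
Losses & Bound & Reference\\
\midrule
convex, i.i.d. & $O(p)$ & \citet{asi23}\\
linear, arbitrary & $O(p)$ & \citet{agarwalsingh}\\
convex, arbitrary & $O(p^{1/2})$ & \citet{ftrl}\\
convex, arbitrary & $O(d^{1/6}p^{2/3})$ & \citet{asi24}\\
smooth convex, arbitrary & $O(p^{3/4})$ & Theorem~\ref{thm:utility}\\
smooth convex, arbitrary, large $d$ & $\Omega(p^{3/4})$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Tools we build on.}
The privacy of strongly log-concave Gibbs distributions is due to \citet{gll}. We move between such distributions with the proximal sampler \citep{lst,ccsw}. Our Lemma~\ref{lem:state} is an analogue, for this sampler, of the Wasserstein inequalities that \citet{dmm} use for Langevin algorithms. Padding the tree noise so that its marginal law is constant is an idea of \citet{agarwalsingh}. Gradient differences have been used to reduce sensitivity by \citet{arora}. Our lower bound belongs to the family of fingerprinting and score attacks \citep{buv,cwz}, which have been applied to subspaces and covariances by \citet{dttz} and \citet{kms}.

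\medskip\noindent\textbf{Summary.}
These works do not decide whether heterogeneity increases the cost of privacy for a model that is deployed continually. For smooth losses they leave a polynomial gap between upper and lower bounds.

\section{DP-REPLAY}\label{sec:algo}

\subsection{Federated Learning Framework}

Models lie in a compact convex set $\X\subset\mathbb R^d$ with nonempty interior and diameter at most $D$. User $i\in[M]$ holds records $z_{i,1},\dots,z_{i,R}$ and has empirical risk $F_i(x)=\frac1R\sum_{j}f(x,z_{i,j})$. The data are arbitrary but fixed in advance. Users arrive in the order $1,\dots,M$. Before user $i$ arrives, the server publishes a model $x_i\in\X$, computed from the data of users $1,\dots,i-1$. Utility is measured by the average regret
\[
\Reg:=\E\Big[\frac1M\sum_{i=1}^MF_i(x_i)\Big]-\min_{x\in\X}\frac1M\sum_{i=1}^MF_i(x).
\]

\begin{assumption}[Regularity]\label{ass:reg}
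For every record $z$, the loss $f(\cdot,z)$ is convex and differentiable on $\X$. Its gradient is $\beta$-Lipschitz and has norm at most $G$.
\end{assumption}

We write $\kappa:=\beta D/G$. Increasing $\beta$ if necessary, we assume $\kappa\ge1$.

\begin{assumption}[Heterogeneity level $h$]\label{ass:het}
For some $h\in[0,1]$ and all $i,j\in[M]$, the map $\nabla F_i-\nabla F_j$ is $2h\beta$-Lipschitz and has norm at most $2hG$ on $\X$.
\end{assumption}

Assumption~\ref{ass:het} always holds with $h=1$. It holds with a smaller $h$ if, for example, any two users have all but $hR$ of their records in common.

\subsection{Privacy Model}

We require the whole sequence $(x_1,\dots,x_M)$ to be $(\epsilon,\delta)$-DP at the record level. This is privacy towards a third party who sees every published model. The server is trusted and may consult past users again. Our lower bound applies a fortiori when the server is not trusted, or when each user takes part only once. Throughout, $\epsilon\le1$ and $\delta\le1/e$.

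\subsection{Description of \alg}\label{sec:desc}

We rescale so that $G=D=1$, which gives $\beta=\kappa\ge1$. The algorithm has one free parameter, an integer $m\ge1$ such that $\lceil m/\beta^2\rceil m^2\le M$. Set $L=\log_2(2M)$ and
\begin{equation}\label{eq:params}
\begin{gathered}
K=\Big\lceil\frac m{\beta^2}\Big\rceil,\qquad a=\Big\lceil\frac M{Km^2}\Big\rceil,\qquad
\lambda=h\sqrt{aM}+\frac{160L\sqrt{md\log(1/\delta)}}{\epsilon R},\\
\tau=\frac\lambda d,\qquad \tau'=\frac\tau{2m},\qquad s^2=\frac1{md},\qquad r=32\sqrt{\frac Lm},\qquad \gamma_k=\frac8{\lambda(1+k/K)}.
\end{gathered}
\end{equation}
Fix $x^0\in\X$. After $t$ users, let
\[
\bar F_t=\frac1t\sum_{i\le t}F_i,\qquad V_t(x)=\sum_{i\le t}F_i(x)+\frac\lambda2\|x-x^0\|^2,
\]
and let $\pi_t$ be the law on $\X$ with density proportional to $e^{-V_t/\tau}$. For a function $U$, a point $v$ and a convex body $A$, let $\Gib(U,v,A)$ be the law on $A$ with density proportional to $\exp(-U(x)-\|x-v\|^2/2s^2)$.

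Algorithm~\ref{alg} works on three time scales. A \emph{batch} consists of $a$ users, who are served the same model. A \emph{block} consists of $K$ batches, and an \emph{epoch} of $m$ blocks. Each epoch starts by drawing a state $y$ from $\pi_t$. This is accurate but expensive in privacy. Each block ends with a cheaper local move of the state. Each batch is served by a local draw that is cheaper still.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\alg$(m)$. It stops as soon as $M$ users have been served.}\label{alg}
Serve $x^0$ to user $1$ and set $t\leftarrow1$\;
\While{$t<M$}{
  Draw $y\sim\pi_t$\label{l:epoch}\;
  \eIf{$t<32mKa$}{
    \textbf{Warm start:} serve $y$ to the next $\min(t,ma)$ users\;
  }{
    \For{each of the next $m$ blocks}{
      Draw an anchor $\hat x\sim\Gib(V_t/\tau,y,\X)$ and let $\Ball=\{x\in\X:\|x-\hat x\|\le r\}$\label{l:anchor}\;
      \textbf{Global control variate:} $\tilde c\leftarrow\nabla\bar F_t(\hat x)+\Nor(0,\sigma_1^2I)$, where $\sigma_1=sm\lambda/2t$\label{l:cv}\;
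      Let $\hat V(x)=V_t(x)-t\ip{\nabla\bar F_t(\hat x)}{x}$\;
      \For{$k=1,\dots,K$}{
        \textbf{Local control variates:} $\tilde S_k\leftarrow$ tree estimate of $\sum_i\nabla F_i(\hat x)$, summed over the first $k-1$ batches of the block\label{l:tree}\;
        $v_k\leftarrow y-\gamma_k\big(\tilde S_k-(k-1)a\,\tilde c\big)-\frac t{m\lambda}\tilde c+\text{padding noise}$\label{l:center}\;
        Draw $x\sim\Gib(\hat V/\tau,v_k,\Ball)$ and serve it to batch $k$\label{l:serve}\;
      }
      Let $\Phi=\sum_{i\in\text{block}}(F_i-\bar F_t)$ and draw $v\sim\Nor(y,s^2I)$\;
      \textbf{State update:} draw $y\sim\Gib(V_t/\tau+\Phi/\tau',v,\X)$\label{l:state}\;
    }
  }
  $t\leftarrow$ number of users served so far\;
}
\end{algorithm}

In Step~\ref{l:tree}, every dyadic interval of batches in the block has its sum perturbed once by $\Nor(0,\sigma_2^2I)$, where $\sigma_2=s\lambda/(16\sqrt L)$. A prefix sum is assembled from at most $L$ such intervals. In Step~\ref{l:center}, the coefficient of $-\tilde c$ lies in $[0,t/(m\lambda)]$, because $\gamma_k\le8/\lambda$ and $t\ge32mKa$. Hence $\tilde c$ and $\tilde S_k$ each add Gaussian noise of variance at most $s^2/4$ per coordinate to $v_k$. The padding is an independent Gaussian vector that brings the total noise in $v_k$ to exactly $\Nor(0,s^2I)$.

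\medskip\noindent\textbf{Intuition for control variates.}
They play two roles. First, the model reacts to new users only through $\nabla F_i(\hat x)-\nabla\bar F_t(\hat x)$. This is the drift correction of \texttt{SCAFFOLD}. It has norm $O(h)$, so similar users can be grouped into long batches. Second, the linear part of the old losses is released only once per block. In Step~\ref{l:serve}, an old record acts only through $\nabla f(x,z)-\nabla f(\hat x,z)$, which has norm at most $\beta r$. This remainder still carries the curvature needed to shape the fresh noise.

\medskip\noindent\textbf{Computation.}
Every draw is from a log-concave distribution. We analyze exact draws. Standard log-concave samplers approximate them in total variation in polynomial time, at the cost of an arbitrarily small increase in $\delta$ and in the regret.

\section{THEORETICAL ANALYSIS}\label{sec:analysis}

From now on, $C$ and $c$ denote positive universal constants whose values may change between occurrences.

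\subsection{Privacy}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Under Assumption~\ref{ass:reg}, the sequence of models published by Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP. Assumption~\ref{ass:het} is not needed.
\end{theorem}

\noindent\textbf{Sketch of proof.}
We use concentrated DP, whose parameters add up under composition. Take as unit the cost of one draw from $\pi_t$. A record pays $\tilde O(m)$ units during its own block. Afterwards it pays one unit per epoch, $O(1/m)$ per block, and $\tilde O(1/(Km))$ per batch. The last bound is where smoothness helps. There are $\tilde O(m)$ epochs, at most $m^2$ blocks and at most $Km^2$ batches, so each time scale costs $\tilde O(m)$. Appendix~\ref{app:privacy} has the details.

\subsection{Utility}

\begin{theorem}[Utility guarantee]\label{thm:utility}
Under Assumptions~\ref{ass:reg} and~\ref{ass:het}, there is a choice of $m$, depending only on $(M,\kappa,h,p)$, for which Algorithm~\ref{alg} satisfies
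\[
\Reg\le C\,GD\bigg(\underbrace{\frac1M+\frac{Lh}{\sqrt M}}_{\text{non-private terms}}+L^2\sqrt{\log(1/\delta)}\Big(\underbrace{p}_{\text{offline cost of DP}}+\underbrace{(\kappa h)^{1/4}p^{3/4}}_{\text{price of heterogeneity}}\Big)\bigg).
\]
\end{theorem}

\noindent\textbf{Take-away messages.}
(i) If $\kappa h\le p$, serving users continually costs no more in privacy than training one model offline. (ii) To bring the privacy terms below $\alpha GD$, it is enough to have $MR=\tilde O\big(\frac{\sqrt d}{\epsilon}(\alpha^{-1}+(\kappa h)^{1/3}\alpha^{-4/3})\big)$ records. (iii) For $R=h=1$, $M=T$ and bounded $\kappa$, the total regret is $\tilde O\big(GD(\sqrt T+T^{1/4}(\sqrt d/\epsilon)^{3/4})\big)$. It matches the non-private rate up to dimension $\epsilon^2T^{2/3}$, compared with $\epsilon^{4/3}T^{1/3}$ for \citet{asi24}.

\medskip\noindent\textbf{Sketch of proof.}
Each time scale imitates the one above it. The models served during a block lose hardly more than a soft minimum of the block's loss around the current state (Lemma~\ref{lem:block}). The sum of these soft minima over an epoch is at most the increase of the free energy $-\tau\log\int e^{-V_t/\tau}$. This follows from an exact Wasserstein inequality for the state update (Lemma~\ref{lem:state}). Exactness matters, because an error proportional to the injected variance $s^2d$ in every block would be too large. The part of the loss shared by all users is absorbed by spare terms in these two lemmas. Finally, the free energies telescope. See Appendix~\ref{app:utility}.

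\section{LOWER BOUND}\label{sec:lower}

Here a record may be any loss that satisfies Assumption~\ref{ass:reg}, and the algorithm sees it in full.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\X$ be a Euclidean ball of diameter $D$. Suppose that
\[
\delta\le(MR)^{-2},\qquad \max\big(1/R,\;2\kappa^7p\big)\le h\le1,\qquad d\ge C\log^{22}(2MR)\,(h/p)^3 .
\]
Then for every $(\epsilon,\delta)$-DP algorithm there are data satisfying Assumptions~\ref{ass:reg} and~\ref{ass:het} on which
\[
\Reg\ge c\,GD\bigg(\frac1M+\frac h{\sqrt M}+\frac{(\kappa h)^{1/4}p^{3/4}}{\log^5(2MR)}\bigg).
\]
If $\kappa=1$, the losses can be taken quadratic.
\end{theorem}

Under these conditions $p\le(\kappa h)^{1/4}p^{3/4}$, so the two bounds match.

\begin{corollary}[Minimax rate]
Under the conditions of Theorem~\ref{thm:lower}, the minimax average regret is $GD\big(1/M+h/\sqrt M+(\kappa h)^{1/4}p^{3/4}\big)$, up to factors polylogarithmic in $MR$ and $1/\delta$.
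\end{corollary}

For $R=h=1$, $M=T$ and bounded $\kappa$, the conditions cover the range $(\epsilon T)^{6/5}\lesssim d\lesssim(\epsilon T)^2$, up to logarithms. Above this range $p\gtrsim1$, and even offline learning is impossible.

\medskip\noindent\textbf{Sketch of proof.}
The stream has $N$ phases. In phase $k$, the linear part of the loss is a noisy copy of a hidden direction $\theta_k$. The comparator $N^{-1/2}\sum_k\theta_k$ gains about $N^{-1/2}$ in every phase. A first fingerprinting argument shows that a private model can only correlate with $\theta_k$ by moving much further in a direction it has not used before. So the matrix of published models must have a large effective rank.

The curved part of the loss penalizes a hidden subspace orthogonal to all the $\theta_k$. Its spectrum decays geometrically over many layers, so that consecutive layers are hard to tell apart. A second fingerprinting argument shows that a private matrix of large effective rank has about the same weight on consecutive layers. It therefore has weight on the penalized layer too.

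An algorithm could try to escape by taking a few very large steps. We prevent this with one family of curved losses for each step length. See Appendix~\ref{app:lower}.

\section{CONCLUSION}\label{sec:conclusion}

When users arrive in an arbitrary order and must be served as they come, heterogeneity makes privacy polynomially more expensive. For smooth convex losses in high dimension, the cost rises from $p$ to $h^{1/4}p^{3/4}$, and control variates attain this rate.

Theorem~\ref{thm:utility} holds for all parameters, but we have proved it tight only for $d\gtrsim(h/p)^3$, $\kappa\lesssim(h/p)^{1/7}$ and $h\ge1/R$. Some condition on $d$ is necessary, since better rates exist in fixed dimension \citep{fewexperts}. We have not determined the rate outside this range. Our algorithm also needs a trusted server and repeated access to past users, and we have not tested it experimentally.

\begin{thebibliography}{99}\small

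\bibitem[Agarwal and Singh(2017)]{agarwalsingh}
N.~Agarwal and K.~Singh. The price of differential privacy for online learning. \emph{ICML}, 2017.

\bibitem[Agarwal et~al.(2023)]{akst}
N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.

\bibitem[Arora et~al.(2023)]{arora}
R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.

\bibitem[arXiv:2612.28113(2026)]{fewexperts}
A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

\bibitem[Asi et~al.(2023)]{asi23}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private online prediction from experts: Separations and faster rates. \emph{COLT}, 2023.

\bibitem[Asi et~al.(2024)]{asi24}
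H.~Asi, T.~Koren, D.~Liu, and K.~Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.

\bibitem[Bobkov and Ledoux(2000)]{bl}
S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis}, 10, 2000.

\bibitem[Bun and Steinke(2016)]{bunsteinke}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem[Bun et~al.(2014)]{buv}
M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[Cai et~al.(2023)]{cwz}
T.~Cai, Y.~Wang, and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

\bibitem[Chan et~al.(2011)]{css}
T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 14(3), 2011.

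\bibitem[Chen et~al.(2022)]{ccsw}
Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.

\bibitem[Durmus et~al.(2019)]{dmm}
A.~Durmus, S.~Majewski, and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{JMLR}, 20, 2019.

\bibitem[Dwork and Roth(2014)]{dworkroth}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.

\bibitem[Dwork et~al.(2010)]{dnpr}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.

\bibitem[Dwork et~al.(2014)]{dttz}
C.~Dwork, K.~Talwar, A.~Thakurta, and L.~Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.

\bibitem[Feldman and Steinke(2017)]{fs}
V.~Feldman and T.~Steinke. Generalization for adaptively-chosen estimators via stable median. \emph{COLT}, 2017.

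\bibitem[Gao et~al.(2024)]{gao}
C.~Gao, A.~Lowy, X.~Zhou, and S.~Wright. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690, 2024.

\bibitem[Gopi et~al.(2022)]{gll}
S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. \emph{COLT}, 2022.

\bibitem[Jain et~al.(2012)]{jkt}
P.~Jain, P.~Kothari, and A.~Thakurta. Differentially private online learning. \emph{COLT}, 2012.

\bibitem[Jain et~al.(2023)]{jrss}
P.~Jain, S.~Raskhodnikova, S.~Sivakumar, and A.~Smith. The price of differential privacy under continual observation. \emph{ICML}, 2023.

\bibitem[Kairouz et~al.(2021)]{ftrl}
P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. \emph{ICML}, 2021.

\bibitem[Kamath et~al.(2022)]{kms}
G.~Kamath, A.~Mouzakis, and V.~Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. \emph{NeurIPS}, 2022.

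\bibitem[Karimireddy et~al.(2020)]{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.

\bibitem[Lee et~al.(2021)]{lst}
Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.

\bibitem[Lowy and Razaviyayn(2023)]{lowy}
A.~Lowy and M.~Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. \emph{ICLR}, 2023.

\bibitem[Noble et~al.(2022)]{noble}
M.~Noble, A.~Bellet, and A.~Dieuleveut. Differentially private federated learning on heterogeneous data. \emph{AISTATS}, 2022.

\end{thebibliography}

\appendix

\section*{ORGANIZATION OF THE APPENDIX}

Appendix~\ref{app:facts} collects standard facts. Appendices~\ref{app:privacy} and~\ref{app:utility} prove Theorems~\ref{thm:privacy} and~\ref{thm:utility}, with $G=D=1$. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. It has its own notation and can be read independently.

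\section{ADDITIONAL INFORMATION}\label{app:facts}

We write $W$ for the $2$-Wasserstein distance and $D_\alpha$ for the R\'enyi divergence. If $g$ is bounded and $\mu^g\propto e^{-g}\mu$, then for every $\nu$,
\begin{equation}\label{eq:gibbs}
\E_\nu g+\KL(\nu\|\mu)=-\log\E_\mu e^{-g}+\KL(\nu\|\mu^g).
\end{equation}

\begin{lemma}[Strong log-concavity]\label{lem:slc}
Let $\mu\propto e^{-U}$ on a convex body in $\mathbb R^d$, where $U$ is $\sigma^{-2}$-strongly convex. Let $g$ be $\Lambda$-Lipschitz. Then:
\begin{enumerate}
\item[(i)] $W^2(\nu,\mu)\le2\sigma^2\KL(\nu\|\mu)$ for all $\nu$.
\item[(ii)] $\log\E_\mu e^{u(g-\E_\mu g)}\le u^2\sigma^2\Lambda^2/2$ for all real $u$, and $\mathrm{Cov}(\mu)\preceq\sigma^2I$.
\item[(iii)] $\PP_\mu\big[\|x-\E_\mu x\|>\sigma(\sqrt d+u)\big]\le e^{-u^2/2}$ for $u\ge0$.
\item[(iv)] $W(\mu^g,\mu)\le2\sigma^2\Lambda$.
\item[(v)] $D_\alpha(\mu\|\mu^g)\le\alpha\sigma^2\Lambda^2/2$ for all $\alpha>1$.
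\end{enumerate}
\end{lemma}

\begin{proof}
Items (i) and (ii) are classical \citep{bl}. Item (iii) follows from (ii) applied to $x\mapsto\|x-\E_\mu x\|$. For (iv),
\[
\KL(\mu^g\|\mu)\le\KL(\mu^g\|\mu)+\KL(\mu\|\mu^g)=\E_\mu g-\E_{\mu^g}g\le\Lambda W(\mu^g,\mu),
\]
and we conclude by (i). Item (v) is due to \citet{gll}. It follows from (ii) and the identity
\[
D_\alpha(\mu\|\mu^g)=\log\E_\mu e^{-(g-\E_\mu g)}+\tfrac1{\alpha-1}\log\E_\mu e^{(\alpha-1)(g-\E_\mu g)}.\qedhere
\]
\end{proof}

A mechanism is $\rho$-zCDP if its outputs on neighboring datasets satisfy $D_\alpha\le\alpha\rho$ for all $\alpha>1$. We call $\rho$ its \emph{cost}. We use three facts from \citet{bunsteinke}. Costs add up under adaptive composition. Adding $\Nor(0,\sigma^2I)$ to a quantity of sensitivity $S$ costs $S^2/2\sigma^2$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

The parameters \eqref{eq:params} satisfy
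\begin{equation}\label{eq:rel}
K\le m,\qquad M\le Km^2a\le2M,\qquad h^2aM\le\lambda^2.
\end{equation}
Let $b:=\min(2,\beta r)$. Then
\begin{equation}\label{eq:b}
Kb^2\le(1+m/\beta^2)\,b^2\le4+mr^2\le1028L.
\end{equation}
The warm start has at most $L+32K$ epochs and covers fewer than $33mKa$ users. After it there are at most $m$ epochs, $m^2$ blocks and $Km^2$ batches.

\section{DETAILS ON PRIVACY ANALYSIS}\label{app:privacy}

Fix two datasets that differ in one record of user $i$. Then $\nabla F_i$ changes by at most $2/R$ at every point. We bound the cost of revealing all states, anchors, global control variates, tree nodes and models. Each step is analyzed conditionally on everything revealed before it. Let $\chi=2d/(R\lambda)^2$.

\begin{itemize}
\item \emph{Step~\ref{l:epoch}.} The potential $V_t/\tau$ is $d$-strongly convex and changes by a $2/(R\tau)$-Lipschitz function. By Lemma~\ref{lem:slc}(v), each draw costs $\chi$. There are at most $L+32K+m\le34Lm$ draws.

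\item \emph{Step~\ref{l:anchor}.} The potential is now $md$-strongly convex, so each draw costs $\chi/m$. The total is $m\chi$.

\item \emph{Step~\ref{l:cv}.} The sensitivity is $2/(Rt)$, so each release costs $4\chi/m$. The total is $4m\chi$.

\item \emph{Step~\ref{l:tree}.} User $i$ belongs to one block and to at most $L$ of its dyadic intervals. The total is $L(2/R)^2/2\sigma_2^2=256L^2m\chi$.

\item \emph{Step~\ref{l:serve}.} The set $\Ball$ and the center $v_k$ are computed from revealed quantities and independent noise. A record $z$ enters $\hat V$ through $\frac1R\big(f(x,z)-\ip{\nabla f(\hat x,z)}{x}\big)$, which is $(b/R)$-Lipschitz on $\Ball$. Each draw therefore costs $b^2\chi/m$. By \eqref{eq:b}, the total is at most $Kb^2m\chi\le1028Lm\chi$.

\item \emph{Step~\ref{l:state}.} In $V_t/\tau+\Phi/\tau'$, the users of the block have coefficient $1/\tau'=2m/\tau$. Users $1,\dots,t$ have coefficient $(1-2mKa/t)/\tau\in[0,1/\tau]$. So this function is convex, and the potential of the draw is $md$-strongly convex. The cost is $4m\chi$ in the block of user $i$, and at most $\chi/m$ in any other block. The total is at most $5m\chi$.
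\end{itemize}

The overall cost is at most $1400L^2m\chi$. By the choice of $\lambda$, this is at most $\epsilon^2/(9\log(1/\delta))$, which implies $(\epsilon,\delta)$-DP. \qed

\section{PROOF OF UTILITY}\label{app:utility}

We split each risk as $F_i=\bar F_t+(F_i-\bar F_t)$, where $t$ is the number of users served before the current epoch. We call $\bar F_t$ the shared part. By Assumption~\ref{ass:het}, the gradient of $F_i-\bar F_t$ has norm at most $2h$ and is $2h\beta$-Lipschitz.

\subsection{The Shared Part}

\begin{lemma}\label{lem:shared}
For all $t\ge1$ and all laws $\nu,\mu$ on $\X$,
\[
\E_\nu\bar F_t-\E_\mu\bar F_t\le\frac{2\tau\KL(\nu\|\pi_t)+2\lambda}t.
\]
\end{lemma}

\begin{proof}
Let $x^\star$ minimize $V_t$, and let $U=(V_t-V_t(x^\star))/\tau$. By convexity, $U((x+x^\star)/2)\le U(x)/2$. A change of variables gives $\int_\X e^{-U/2}\le2^d\int_\X e^{-U}$, that is, $\E_{\pi_t}e^{U/2}\le2^d$. By \eqref{eq:gibbs}, $\E_\nu U\le2\KL(\nu\|\pi_t)+2d\log2$. The function $V_t-t\bar F_t$ takes values in $[0,\lambda/2]$, so
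\[
t\,(\E_\nu\bar F_t-\E_\mu\bar F_t)\le\tau\E_\nu U+\lambda/2.
\]
We conclude using $\tau d=\lambda$ and $2\log2+1/2\le2$.
\end{proof}

\subsection{Analysis of One Block}

Fix a block. The last block of the stream may have fewer batches, and its last batch fewer users. Everything below holds in that case too, with a state update performed only for the analysis.

Write $\pi=\pi_t$, $\Nor_s=\Nor(0,s^2I)$ and $\eta=s^2/\tau'=2/\lambda$. Let $\nu$ be the law of the state $y$ at the start of the block. Let $v=y+\xi$, where $\xi\sim\Nor_s$ is independent of $(y,\hat x)$. Define
\[
Q_v=\Gib(V_t/\tau,v,\X),\qquad Q_v^+\propto e^{-\Phi/\tau'}Q_v,\qquad\Psi(v)=-\tau'\log\E_{Q_v}e^{-\Phi/\tau'}.
\]
The next state has law $\nu^+=\E\,Q_v^+$. Both $Q_v$ and $Q_v^+$ satisfy Lemma~\ref{lem:slc} with $\sigma=s$. For $Q_v^+$ this was checked in Appendix~\ref{app:privacy}.

\begin{lemma}[State update]\label{lem:state}
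For every law $\mu$ with bounded density with respect to $\pi$,
\[
\E\Psi(v)+\tau'\KL(\nu*\Nor_s\|\pi*\Nor_s)\le\E_\mu\Phi+\tau'\KL(\mu\|\pi)+\frac{W^2(\nu,\mu)-W^2(\nu^+,\mu)}{2\eta}.
\]
\end{lemma}

\begin{proof}
Couple $u\sim\mu$ optimally with $y$, independently of $\xi$. Let $\mu_v$ be the law of $u$ given $v$. Let $J$ be the KL divergence of the law of $(u,v)$ from the law of $(u',u'+\xi')$, where $u'\sim\pi$ and $\xi'\sim\Nor_s$ are independent. Under the second law, the first coordinate given the second has law $Q_v$.

We apply the chain rule in both orders. Conditioning on $u$ first and using the convexity of KL gives
\[
J\le\KL(\mu\|\pi)+\frac{W^2(\nu,\mu)}{2s^2}.
\]
Conditioning on $v$ first gives
\[
J=\KL(\nu*\Nor_s\|\pi*\Nor_s)+\E\KL(\mu_v\|Q_v).
\]
By \eqref{eq:gibbs}, $\tau'\E\KL(\mu_v\|Q_v)=\E\Psi(v)-\E_\mu\Phi+\tau'\E\KL(\mu_v\|Q_v^+)$. By Lemma~\ref{lem:slc}(i) and the convexity of $W^2$, we have $\E\KL(\mu_v\|Q_v^+)\ge W^2(\mu,\nu^+)/2s^2$. Combining these four relations proves the lemma.
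\end{proof}

We now turn to the served models. Let
\[
\Phi_k=\sum_{i\in\text{batch }k}(F_i-\bar F_t),\qquad g_k=\nabla\Phi_k(\hat x),\qquad S_k=\sum_{j\le k}g_j,\qquad Q^k=Q_{v-\gamma_kS_{k-1}}.
\]
Note that $\|g_k\|\le2ha$, and that $g_k$ depends on the randomness only through $\hat x$.

Given $(y,\hat x)$, the center $v_k$ has the same law as $v-\gamma_kS_{k-1}-\frac t{m\lambda}\nabla\bar F_t(\hat x)$. Since $s^2/\tau=1/(m\lambda)$, the last term restores exactly the linear part that was removed from $V_t$ in $\hat V$. Hence the model served to batch $k$ has the same law as a draw from $Q^k$ conditioned on $\Ball$. The expected regret depends only on the marginal law of each model, so we may use the same $v$ for all $k$.

\begin{lemma}[Localization]\label{lem:local}
$\E\,Q^k(\X\setminus\Ball)\le3/M$ for all $k$, and $\E\,Q_v^+(\X\setminus\Ball)\le3/M$.
\end{lemma}

\begin{proof}
The Jacobian of $v\mapsto\E_{Q_v}x$ is $\mathrm{Cov}(Q_v)/s^2$, so this map is $1$-Lipschitz by Lemma~\ref{lem:slc}(ii). Thus the mean of $Q_v$ is within $\|\xi\|$ of the mean of $Q_y$, which is the law of $\hat x$ given $y$. Likewise, the mean of $Q^k$ is within $16hKa/\lambda$ of the mean of $Q_v$. The same holds for $Q_v^+$ by Lemma~\ref{lem:slc}(iv). By \eqref{eq:rel},
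\[
16hKa/\lambda\le16K\sqrt{a/M}\le16\sqrt{2K}/m\le23/\sqrt m.
\]
Three random terms remain: $\|\xi\|$, and the distances of $\hat x$ and of the sample to their conditional means. Each exceeds $s(\sqrt d+\sqrt{2\log M})\le3\sqrt{L/m}$ with probability at most $1/M$, by Gaussian concentration and Lemma~\ref{lem:slc}(iii). If none does, the sample is within $32\sqrt{L/m}=r$ of $\hat x$.
\end{proof}

\begin{lemma}[Models within a block]\label{lem:block}
If the block has $n_b$ users, then
\[
\sum_k\E\Big[\E_{Q^k}\Phi_k+\frac{\tau'}{8K}\KL(Q^k\|Q_v)\Big]\le\E\Psi(v)+\frac{CLKh^2a^2}\lambda+\frac{24n_b}M.
\]
\end{lemma}

\begin{proof}
Condition on $(v,\hat x)$, and write $\Phi_k(x)=\ip{g_k}x+H_k(x)$.

\emph{Linear parts.} Let $w_k=(1+k/K)/4\in[1/4,1/2]$, so that $\gamma_k=\eta/w_k$. Define
\[
J_k(\mu)=\ip{S_k}{\E_\mu x}+w_k\tau'\KL(\mu\|Q_v),
\]
and note that $\min J_0=0$. We have $Q^k\propto\exp\big(-\ip{S_{k-1}}x/(w_k\tau')\big)Q_v$. So \eqref{eq:gibbs} gives, for every $\mu$,
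\[
J_k(\mu)=J_{k-1}(Q^k)+\frac{\tau'}{4K}\KL(Q^k\|Q_v)+\ip{g_k}{\E_\mu x}+w_k\tau'\KL(\mu\|Q^k).
\]
By Lemma~\ref{lem:slc}(i), the last two terms add up to at least
\[
\ip{g_k}{\E_{Q^k}x}-\|g_k\|W(\mu,Q^k)+\frac{W^2(\mu,Q^k)}{8\eta}\ge\ip{g_k}{\E_{Q^k}x}-2\eta\|g_k\|^2.
\]
Minimize over $\mu$, use $J_{k-1}(Q^k)\ge\min J_{k-1}$, and sum over $k$. Bounding the last minimum by its value at $Q_v^+$ gives
\begin{equation}\label{eq:lin}
\sum_k\Big[\ip{g_k}{\E_{Q^k}x-\E_{Q_v^+}x}+\frac{\tau'}{4K}\KL(Q^k\|Q_v)\Big]\le\frac{\tau'}2\KL(Q_v^+\|Q_v)+8\eta Kh^2a^2.
\end{equation}

\emph{Remainders.} We have $\|\nabla H_k(x)\|\le2ha\min(2,\beta\|x-\hat x\|)$. Let $\tilde H_k$ be $H_k$ composed with the Euclidean projection onto $\Ball$. It is $\Lambda$-Lipschitz on $\X$, with $\Lambda=2hab$. By Lemma~\ref{lem:slc}(i) and Young's inequality,
\begin{align}
\E_{Q^k}\tilde H_k-\E_{Q_v}\tilde H_k&\le\frac{\tau'}{8K}\KL(Q^k\|Q_v)+4K\eta\Lambda^2,\label{eq:rem1}\\
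\sum_k\big(\E_{Q_v}\tilde H_k-\E_{Q_v^+}\tilde H_k\big)&\le\frac{\tau'}2\KL(Q_v^+\|Q_v)+K^2\eta\Lambda^2.\label{eq:rem2}
\end{align}

\emph{Conclusion.} Add \eqref{eq:lin}, \eqref{eq:rem2} and the inequalities \eqref{eq:rem1}, and take expectations. The difference $|H_k-\tilde H_k|$ vanishes on $\Ball$, and elsewhere it is at most four times the size of batch $k$. By Lemma~\ref{lem:local}, replacing $\tilde H_k$ by $H_k$ under $Q^k$ and $Q_v^+$ costs at most $24n_b/M$ in total. By \eqref{eq:gibbs}, $\E_{Q_v^+}\Phi+\tau'\KL(Q_v^+\|Q_v)=\Psi(v)$. The other error terms add up to $\eta Kh^2a^2(8+20Kb^2)$, and we finish with \eqref{eq:b}.
\end{proof}

It remains to add the shared part. The law $\E Q^k$ is the $x$-marginal of $(v,x)$ with $x\sim Q^k$. The law $\pi$ is the $x$-marginal when $v\sim\pi*\Nor_s$ and $x\sim Q_v$. By data processing, the chain rule and convexity,
\[
\KL(\E Q^k\|\pi)\le\KL(\nu*\Nor_s\|\pi*\Nor_s)+\E\KL(Q^k\|Q_v).
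\]
Apply Lemma~\ref{lem:shared} to each of the at most $a$ users of batch $k$. Since $t\ge32mKa$, we have $2\tau a/t\le\tau'/8K$. After summing over $k$, the KL terms produced in this way are therefore covered by the left-hand sides of Lemmas~\ref{lem:state} and~\ref{lem:block}. Finally, each $F_i$ varies by at most $1$ on $\X$, so conditioning on $\Ball$ costs at most $3/M$ per user. We obtain
\begin{equation}\label{eq:blockfinal}
\begin{split}
\sum_{i\in\text{block}}\big(\E F_i(x_i)-\E_\mu F_i\big)\le{}&\tau'\KL(\mu\|\pi)+\frac{W^2(\nu,\mu)-W^2(\nu^+,\mu)}{2\eta}\\
&+\frac{2\lambda n_b}t+\frac{27n_b}M+\frac{CLKh^2a^2}\lambda.
\end{split}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:utility}}

Let $A_t=-\tau\log\int_\X e^{-V_t/\tau}$. Consider an epoch that serves users $t+1,\dots,t'$, and let $\mu=\pi_{t'}$. By \eqref{eq:gibbs},
\[
\sum_{i=t+1}^{t'}\E_\mu F_i+\tau\KL(\mu\|\pi_t)=A_{t'}-A_t.
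\]

\emph{Epochs after the warm start.} Sum \eqref{eq:blockfinal} over the at most $m$ blocks. The Wasserstein terms telescope. The first state has law $\pi_t$, and Lemma~\ref{lem:slc}(i) gives $W^2(\pi_t,\mu)/2\eta\le\frac\tau2\KL(\mu\|\pi_t)$. Also $m\tau'=\tau/2$. So the expected loss of the epoch is at most $A_{t'}-A_t$, plus the last three terms of \eqref{eq:blockfinal} for each block. By \eqref{eq:rel}, the last term sums over all blocks of the stream to at most $CL\,m^2Kh^2a^2/\lambda\le2CL\lambda$.

\emph{Warm-start epochs.} Let $n_e=t'-t\le ma$. The served model has law $\pi_t$, and $\sum_i(F_i-\bar F_t)$ is $2hn_e$-Lipschitz. By Lemmas~\ref{lem:shared} and~\ref{lem:slc}(i),
\[
\sum_{i=t+1}^{t'}\big(\E_{\pi_t}F_i-\E_\mu F_i\big)\le\frac{2\lambda n_e}t+2hn_eW(\mu,\pi_t)\le\frac{2\lambda n_e}t+\tau\KL(\mu\|\pi_t)+\frac{2h^2n_e^2}\lambda.
\]
Over the whole warm start, the last term sums to at most $2h^2\cdot ma\cdot33mKa/\lambda\le132\lambda$.

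\emph{Telescoping.} Every epoch has $t'-t\le t$, so $\sum(t'-t)/t\le\sum\log_2(t'/t)\le L$. The first user contributes $F_1(x^0)\le A_1-A_0+1$. Hence
\[
\sum_{i=1}^M\E F_i(x_i)\le A_M-A_0+C(1+L\lambda).
\]
Let $x^*$ minimize $\sum_iF_i$. Restricting the integral in $A_M$ to $(1-\frac1M)x^*+\frac1M\X$ gives
\[
A_M-A_0\le\sum_iF_i(x^*)+1+\lambda/2+\tau d\log M.
\]
So $\Reg\le C(1+L\lambda)/M$. By \eqref{eq:params} and \eqref{eq:rel}, this means
\[
\Reg\le C\Big(\frac1M+\frac{Lh}{m\sqrt K}+L^2\sqrt{m\log(1/\delta)}\;p\Big).
\]

\emph{Choice of $m$.} Let $m_1=\max\big(1,\lceil\sqrt{\beta h/p}\,\rceil\big)$. Let $m_2$ be the largest integer with $\lceil m_2/\beta^2\rceil m_2^2\le M$, and take $m=\min(m_1,m_2)$. Then $\sqrt m\,p\le p+(\beta h)^{1/4}p^{3/4}$. If $m=m_1$, then $h/(m\sqrt K)\le\beta h/m^{3/2}\le(\beta h)^{1/4}p^{3/4}$. If $m=m_2$, then $Km^2>M/8$, because increasing $m$ by one multiplies $Km^2$ by at most $8$. In that case $h/(m\sqrt K)\le h\sqrt{8/M}$. \qed

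\section{PROOF OF THE LOWER BOUND}\label{app:lower}

\subsection{Reduction to a Stream of Records}

\begin{proposition}\label{prop}
Let $\ell=\lceil\log_2(2n)\rceil$ and $\bar p=\sqrt d/(\epsilon n)$. Suppose that $1\le\beta\le\bar p^{-1/7}$ and $d\ge C\ell^{22}\bar p^{-3}$. Consider an $(\epsilon,n^{-2})$-DP algorithm that receives $n$ losses one at a time and plays a point of the unit ball before each. There is a sequence of convex, $1$-Lipschitz, $(\beta/2)$-smooth losses on which its expected total regret is at least $c\,n\beta^{1/4}\bar p^{3/4}/\ell^5$. If $\beta=1$, the losses are quadratic on the ball.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $G=1$ and $\X$ is the unit ball. The smoothness constant is then $\kappa/2$. It is enough to obtain each of the three terms separately. Let $e$ be a unit vector. For the first term, let every record be $\pm\ip ex$, with one common random sign. For the second, let the records of each user be $\pm h\ip ex$, with independent signs across users.

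For the third, give each user $R'=\lfloor hR\rfloor\ge hR/2$ consecutive losses from a stream of length $n=MR'$, and fill the remaining records with the zero loss. Assumption~\ref{ass:het} holds. A federated algorithm then defines an algorithm for the stream, with total regret $MR\cdot\Reg$. We have $p/h\le\bar p\le2p/h$, so Proposition~\ref{prop} applies with $\beta=\kappa$. It gives $\Reg\ge c\,h\,\kappa^{1/4}(p/h)^{3/4}/\ell^5$.
\end{proof}

The rest of this appendix proves Proposition~\ref{prop}.

\subsection{The Hard Instance}

\textbf{Parameters.} Let $\omega=C_0\ell^{10}$, where $C_0$ is a large constant. The constants $C,c$ below do not depend on $C_0$. The constant in the hypothesis on $d$ is chosen after $C_0$. Set
\[
N=\lceil\omega\beta^{-1/2}\bar p^{-3/2}\rceil,\qquad\Gamma=N\bar p,\qquad r_0=(\bar p/\beta)^{1/4}.
\]
Let $\mathcal R=\{2^jr_0:j\ge0\}\cap(0,1]$ be the set of \emph{scales}, and let
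\[
q_r=\frac{\sqrt\omega}\Gamma\Big(1+\frac1{\beta r}\Big)\qquad(r\in\mathcal R).
\]
Direct substitution, using $1\le\beta\le\bar p^{-1/7}$, gives $N\ge\omega$, $\Gamma\ge\omega$, $\Gamma\beta r_0\ge\omega$, and
\begin{equation}\label{eq:small}
\frac{r_0}\Gamma\le\frac{\omega^{-1/2}}{\sqrt N},\qquad
\frac N{\Gamma^5}\Big(1+\frac1{\beta^2r_0}\Big)\le\frac{2\omega^{-7/2}}{\sqrt N},\qquad
\frac1{\Gamma^3}+\frac1{N\Gamma}\le\frac{2\omega^{-3/2}}{\sqrt N}.
\end{equation}
Since $r_0\ge\bar p\ge1/n$, we have $|\mathcal R|\le\ell$. Hence $\sum_rq_r\le2\ell/\sqrt\omega\le1$.

Let $H=1+\ell|\mathcal R|\le2\ell^2$ and $d_0=\lfloor(d-N)/H\rfloor$. The hypothesis on $d$ ensures that
\[
d_0\ge d/(4H)\ge100N^2.
\]
In particular $N\le\sqrt d\le n$. Discarding fewer than $H$ coordinates, we assume that $d=N+Hd_0$. We keep the original value of $\bar p$, so that $\epsilon n/\sqrt d\le2/\bar p$.

\medskip\noindent\textbf{Hidden basis.} Let $O$ be a Haar-distributed orthogonal matrix. Its first $N$ columns are $\theta_1,\dots,\theta_N$. The other columns are split into \emph{layers} $E_0,\dots,E_{H-1}$ of $d_0$ columns each. Let $\Pi_\theta$ and $\Pi_j$ be the projections onto the corresponding spans.

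If $r$ is the $i$-th largest scale, put $j_r=i\ell$ and
\[
\sigma_{r,j}=\min\big(1,\max(2^{-\ell},2^{j-j_r})\big),\qquad
\Sigma_r=4^{-\ell}\Pi_\theta+\sum_j\sigma_{r,j}^2\Pi_j,\qquad
\Pi^r=\sum_{j\ge j_r}\Pi_j.
\]
We use three properties of these matrices.
\begin{itemize}
\item[(P1)] $\Pi^r\preceq\Sigma_r\preceq I$.
\item[(P2)] Every $\Sigma_r$ has the same eigenvalue on $E_0$ as on the $\theta_k$.
\item[(P3)] For each $j<j_r$, exactly one scale $r'$ has $\sigma_{r',j+1}\ne\sigma_{r',j}$. The ratio of these two values is $2$. Moreover $r'\ge r$, so $q_{r'}\le q_r$.
\end{itemize}

\noindent\textbf{Losses.} The stream has $N$ phases of $B=\lfloor n/N\rfloor$ records, followed by zero losses. Given $O$, the records are independent. A record of phase $k$ is a pair $(z,A)$, where $z\sim\Nor(\theta_k,I/d)$. Independently, with probability $q_r$ the record has \emph{type} $r$, and then $A=Z\Sigma_r^{1/2}/(3\sqrt d)$ for a standard Gaussian $d\times d$ matrix $Z$. With the remaining probability, $A=0$. The loss is
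\[
f(x)=-\frac{\ip zx}{2\|z\|}+\frac12\,\psi(\|Ax\|)\,\mathbf 1\{\|A\|_{\rm op}\le1\}.
\]
Here $\psi$ is the Huber function: $\psi(u)=\beta u^2/2$ for $u\le1/\beta$, and $\psi(u)=u-1/(2\beta)$ otherwise. These losses have the regularity stated in Proposition~\ref{prop}.

\medskip\noindent\textbf{Regret.} Let $\bar x_k$ be the average of the points played in phase $k$, and let $u_{k,r}=\|\Pi^r\bar x_k\|$.

By symmetry, $\E[z/\|z\|\mid O]=\varkappa\theta_k$ for some $\varkappa\le1$. Since $\varkappa\to1/\sqrt2$ as $d\to\infty$, and $d$ exceeds a large constant, $\varkappa\ge1/2$. For a record of type $r$ and a fixed $x$, with probability at least $1/2$ we have both $\|A\|_{\rm op}\le1$ and $\|Ax\|\ge\|\Pi^rx\|/6$. This follows from (P1) and standard Gaussian estimates. So the curved part of such a loss has expectation at least $c_1\min(\beta u^2,u)$, where $u=\|\Pi^rx\|$ and $c_1>0$ is universal. Define
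\[
\mathrm{Gain}=\frac1N\sum_k\E\ip{\theta_k}{\bar x_k},\qquad
\mathrm{Pen}=\frac{c_1}N\sum_{k,r}q_r\,\E\min(\beta u_{k,r}^2,u_{k,r}).
\]
Given $O$, each record is independent of the point played just before it. The comparator $x^*=N^{-1/2}\sum_k\theta_k$ has $\E\|Ax^*\|\le2^{-\ell}$. By Jensen's inequality within each phase, the expected total regret is at least
\begin{equation}\label{eq:regret}
NB\Big[\frac\varkappa2\Big(\frac1{\sqrt N}-\mathrm{Gain}\Big)+\mathrm{Pen}-2^{-\ell}\Big].
\end{equation}
We will show that $\mathrm{Gain}\le\mathrm{Pen}+1/(2\sqrt N)$.

\subsection{Fingerprinting by Rotations}

For two columns $u,w$ of $O$, let $\partial_{uw}$ be the derivative at $\vartheta=0$ along the rotation $u\mapsto u\cos\vartheta+w\sin\vartheta$, $w\mapsto w\cos\vartheta-u\sin\vartheta$. Let $Y$ be the sequence of all points played. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

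\begin{lemma}\label{lem:rot}
Let the sets of columns $\mathcal U,\mathcal W$ and the numbers $n',q$ be given by one of two cases.
\begin{enumerate}
\item[(a)] $\mathcal U=\{\theta_k\}$, $\mathcal W=E_0$, $n'=B$ and $q=1$.
\item[(b)] $\mathcal U=E_j$ and $\mathcal W=E_{j+1}$ with $j<j_r$, $n'=n$ and $q=q_r$.
\end{enumerate}
Let $\varphi(O,Y)\in\mathbb R^{\mathcal U\times\mathcal W}$ be bounded, with bounded continuous derivatives in $O$. Then
\[
\Big|\E\sum_{u\in\mathcal U,\,w\in\mathcal W}\partial_{uw}\varphi_{uw}\Big|\le Cn'\Big(q\epsilon\sqrt d\;\E\|\varphi\|_F+\frac d{n^2}\sup\|\varphi\|_*\Big),
\]
where the derivatives are taken with $Y$ fixed.
\end{lemma}

\begin{proof}
Let $S_t\in\mathbb R^{\mathcal U\times\mathcal W}$ be the score of record $t$. Its $(u,w)$ entry is $\partial_{uw}$ applied to the log-density of that record given $O$. The Haar measure is invariant under the rotations, and $Y$ depends on $O$ only through the records. Differentiating under the integral sign gives
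\[
\E\sum_{u,w}\partial_{uw}\varphi_{uw}=-\sum_t\E\ip\varphi{S_t}.
\]

In case (a), (P2) shows that only the records of phase $k$ have a nonzero score. It equals $(S_t)_{uw}=d\ip zw$. In case (b), (P3) shows that only the records of one type $r'$ have a nonzero score. It equals $(S_t)_{uw}=-\frac32\ip{Zu}{Zw}$.

So at most $n'$ indices $t$ contribute, and each has a nonzero score with probability at most $q$. Given $O$ and this event, the entries of $S_t$ are centered and uncorrelated, with variance at most $9d/4$. Also $(\E\|S_t\|_{\rm op}^\alpha)^{1/\alpha}\le Cd$ for $\alpha:=2\log n\in[2,d]$, by Gaussian concentration.

Fix $t$. Let $Y'$ be the output when record $t$ is replaced by a copy that is independent given $O$. Put $X=\ip{\varphi(O,Y)}{S_t}$ and $X'=\ip{\varphi(O,Y')}{S_t}$. Given $O$, the output $Y'$ is independent of $S_t$ and has the law of $Y$. Hence
\[
\E X'=0\qquad\text{and}\qquad\E|X'|\le\tfrac32q\sqrt d\;\E\|\varphi\|_F.
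\]
Both $X$ and $X'$ have $L^\alpha$ norm at most $\zeta:=Cd\sup\|\varphi\|_*$.

We compare their expectations in the manner of \citet{fs}. With $\delta=n^{-2}$, privacy gives, for all $\xi>0$,
\begin{align*}
\PP[X>\xi]&\le e^\epsilon\,\PP[X'>\xi]+\min\big(\delta,(\zeta/\xi)^\alpha\big),\\
\PP[X<-\xi]&\ge e^{-\epsilon}\,\PP[X'<-\xi]-\min\big(\delta,(\zeta/\xi)^\alpha\big).
\end{align*}
Integrating over $\xi$ yields $\E X\le\sinh(\epsilon)\,\E|X'|+4\zeta\delta^{1-1/\alpha}\le2\epsilon\,\E|X'|+4e\zeta\delta$. The same bound holds for $-X$. Summing over $t$ proves the lemma.
\end{proof}

\subsection{Learning Requires a Large Effective Rank}

Let $\bar X=[\bar x_1,\dots,\bar x_N]\in\mathbb R^{d\times N}$. For $r\in\mathcal R$, define
\[
P_r=I-r^2(r^2I+\bar X\bar X^\top)^{-1}\qquad\text{and}\qquad e_r=\E\tr P_r.
\]
The matrix $P_r$ is a function of $Y$ alone. It satisfies $0\preceq P_r\preceq I$ and has rank at most $N$. We call $e_r$ the effective rank at scale $r$.

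\begin{lemma}\label{lem:gain}
$\displaystyle\mathrm{Gain}\le\frac1{10\sqrt N}+\frac{CH}{nN}+\frac{CH}\Gamma\Big(r_0+\frac\ell N\sum_{r\in\mathcal R}re_r\Big).$
\end{lemma}

\begin{proof}
Let $\Pi_{<k}$ be the projection onto the span of $\bar x_1,\dots,\bar x_{k-1}$, and let $v_k=\bar x_k-\Pi_{<k}\bar x_k$. Then
\[
\ip{\theta_k}{\bar x_k}\le\|\Pi_{<k}\theta_k\|+\ip{\theta_k}{v_k}.
\]

The projection $\Pi_{<k}$ is computed from records that precede phase $k$. By (P2), their law is unchanged if $\theta_k$ is exchanged with a column of $E_0$. Therefore
\[
\E\|\Pi_{<k}\theta_k\|^2=\frac{\E\tr(\Pi_{<k}\Pi_0)}{d_0}\le\frac N{d_0}\le\frac1{100N}.
\]

Next apply Lemma~\ref{lem:rot}(a) with $\varphi_{uw}=\ip w{v_k}$. The sum of derivatives is $-d_0\ip{\theta_k}{v_k}$, and $\|\varphi\|_F=\|\varphi\|_*\le\|v_k\|\le1$. Since $d\le4Hd_0$ and $\epsilon B/\sqrt d\le2/\Gamma$, we get
\[
\E\ip{\theta_k}{v_k}\le CH\Big(\frac{\E\|v_k\|}\Gamma+\frac1{nN}\Big).
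\]

It remains to bound $\sum_k\|v_k\|$. For $\mathcal S\subset[N]$, the Gram determinant of $(\bar x_k)_{k\in\mathcal S}$ is at least $\prod_{k\in\mathcal S}\|v_k\|^2$. Expanding in principal minors gives
\[
\prod_k\big(1+\|v_k\|^2/r^2\big)\le\det\big(I+\bar X^\top\bar X/r^2\big).
\]
The eigenvalues of $\bar X^\top\bar X/r^2$ are at most $N/r_0^2\le n^3$. On $[0,n^3]$ we have $\log(1+\xi)\le C\ell\,\xi/(1+\xi)$. So the logarithm of the determinant is at most $C\ell\tr P_r$, and at most $C\ell\tr P_r$ indices $k$ have $\|v_k\|\ge r$. Every value in $[r_0,1]$ lies in $[r,2r)$ for some $r\in\mathcal R$. Hence
\[
\sum_k\|v_k\|\le Nr_0+C\ell\sum_rr\tr P_r.\qedhere
\]
\end{proof}

\subsection{A Large Effective Rank Is Penalized}

\begin{lemma}\label{lem:rank}
For every $r\in\mathcal R$,
\[
e_r\le CH\sum_k\E\min\Big(1,\frac{u_{k,r}^2}{r^2}\Big)+CH^6\Big(\frac{q_r^2N^2+N}{\Gamma^2}+1\Big).
\]
\end{lemma}

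\begin{proof}
Write $P=P_r$, $a_j=\E\tr(\Pi_jP)$ and $a_{\rm top}=\E\tr(\Pi^rP)$.

\emph{Penalized layers.} Let $P'$ be defined like $P$, using only the columns $\bar x_k$ with $u_{k,r}\le r$. Then $P'\preceq r^{-2}\sum_{k:\,u_{k,r}\le r}\bar x_k\bar x_k^\top$. Also $0\preceq P-P'\preceq I$, and the rank of $P-P'$ is at most the number of omitted columns. Hence
\[
a_{\rm top}\le\sum_k\E\min(1,u_{k,r}^2/r^2).
\]

\emph{Lower layers.} For $j<j_r$, apply Lemma~\ref{lem:rot}(b) with $\varphi_{uw}=u^\top Pw$. Then $\partial_{uw}\varphi_{uw}=w^\top Pw-u^\top Pu$, so the expected sum of derivatives is $d_0(a_{j+1}-a_j)$. We have $\|\varphi\|_F^2\le\tr P$ and $\|\varphi\|_*\le N\le n$. Since $\epsilon n/\sqrt d\le2N/\Gamma$,
\[
|a_{j+1}-a_j|\le CH\Big(\frac{q_rN\sqrt{e_r}}\Gamma+1\Big).
\]
As $a_{j_r}\le a_{\rm top}$, every $j<j_r$ satisfies $a_j\le a_{\rm top}+CH^2\big(q_rN\sqrt{e_r}/\Gamma+1\big)$.

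\emph{Hidden directions.} Apply Lemma~\ref{lem:rot}(a) with the same formula for $\varphi$. It gives
\[
\E\,\theta_k^\top P\theta_k\le\frac{a_0}{d_0}+CH\Big(\frac{\E\|P\theta_k\|}\Gamma+\frac1{nN}\Big).
\]
Sum over $k$, using $N\le d_0$ and $\sum_k\|P\theta_k\|\le\sqrt{N\tr P}$. We get
\[
\E\tr(\Pi_\theta P)\le a_0+CH\big(\sqrt{Ne_r}/\Gamma+1\big).
\]

Adding the three parts gives
\[
e_r\le(H+1)\,a_{\rm top}+CH^3\Big(\frac{(q_rN+\sqrt N)\sqrt{e_r}}\Gamma+1\Big).
\]
The lemma follows by Young's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Insert Lemma~\ref{lem:rank} into Lemma~\ref{lem:gain}:
\begin{align*}
\mathrm{Gain}\le{}&\frac{C\ell H^2}{\Gamma N}\sum_{k,r}\E\min\Big(r,\frac{u_{k,r}^2}r\Big)\\
&+\frac1{10\sqrt N}+\frac{CH}{nN}+\frac{CHr_0}\Gamma+C\ell H^7\sum_rr\Big(\frac{q_r^2N}{\Gamma^3}+\frac1{\Gamma^3}+\frac1{N\Gamma}\Big).
\end{align*}

For all $u\ge0$,
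\[
q_r\min(\beta u^2,u)\ge\frac{\sqrt\omega}\Gamma\min\Big(\frac{u^2}r,u\Big)\ge\frac{\sqrt\omega}\Gamma\min\Big(\frac{u^2}r,r\Big).
\]
Since $\sqrt\omega=\sqrt{C_0}\,\ell^5$ and $\ell H^2\le4\ell^5$, the first line is at most $\mathrm{Pen}$ when $C_0$ is large.

The scales form a geometric sequence, so $\sum_rr\le2$ and $\sum_rrq_r^2\le4\omega\Gamma^{-2}\big(1+1/(\beta^2r_0)\big)$. By \eqref{eq:small}, the second line is at most
\[
\frac1{\sqrt N}\Big(\frac1{10}+\frac{CH}{\omega^{1/2}}+\frac{C\ell H^7}{\omega^{3/2}}\Big).
\]
Since $\ell H^7\le2^7\ell^{15}$, this is at most $1/(2\sqrt N)$ when $C_0$ is large.

Thus $\mathrm{Gain}\le\mathrm{Pen}+1/(2\sqrt N)$. Recall that $1/2\le\varkappa\le1$, $NB\ge n/2$ and $2^{-\ell}\le1/(2N)$. By \eqref{eq:regret}, the expected total regret is at least
\[
\frac n2\Big(\frac1{8\sqrt N}-\frac1{2N}\Big)\ge\frac n{32\sqrt N}\ge\frac{c}{\sqrt{C_0}}\cdot\frac{n\beta^{1/4}\bar p^{3/4}}{\ell^5}.
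\]
The random stream does not depend on the algorithm's randomness. So some fixed stream has at least this expected regret. \qed

\end{document}
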